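# A Chernoff–Savage theorem for short panels and for randomized experiments with arbitrary nuisance designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear location-shift models with many nuisance effects, quantile regression need not lose efficiency to least squares. We combine a growing number of quantiles with normal-score weights and scale each observation according to its leverage. The nuisance design may be any matrix that leaves a positive fraction of the degrees of freedom. Suppose the covariate of interest is scalar and randomized with constant variance, and the errors are iid with finite variance and Fisher information. The resulting linear programming estimator is then asymptotically at least as concentrated as least squares. For a randomized covariate in a mixed model with known covariances and information proportional to the sample size, a stratified version is at least as efficient as generalized least squares, up to a factor arbitrarily close to one. In balanced panels of fixed length, neither randomization nor this factor is needed: for bounded covariates of fixed dimension, our estimators dominate the within and random effects estimators.

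*AMS subject classifications:* 62J05; 62G20; 62G35

*Keywords:* Quantile regression; Random effects; Incidental parameters; Normal scores; Convex order; Asymptotic efficiency

## 1. Introduction

Koenker [20] asked whether longitudinal data could be analyzed by methods more robust than those of the Gaussian random effects model. His proposal sums several quantile objectives that share their individual effects, and adds a penalty on those effects. He left open its behavior in panels of fixed length, the amount of shrinkage, and layouts other than the one-way layout. His simulations also show a cost. At the Gaussian model, the root mean squared error of his median slope exceeds that of generalized least squares (GLS) by about 29 percent.

With finitely many parameters such a cost can be avoided. Chernoff and Savage [6] proved that normal-score rank methods are never asymptotically less efficient than least squares. Their result extends to rank regression [16,17], which is closely related to composite quantile regression [19,32]. We ask whether it survives when the number of nuisance effects is proportional to the sample size and their design is arbitrary.

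The theory of panel quantile regression [9,18,21], including the recent bias calculations in [1,7], mostly lets the panel length grow. Exact risk formulae for robust regression in proportional dimension [2,8] rely on random designs. They show that classical efficiency comparisons can be reversed. Lei, Bickel and El Karoui [22] obtain asymptotic normality for certain fixed designs and smooth, strongly convex losses, but no efficiency bound.

The closest precedents for our setting are aligned rank methods, which rank the residuals from a preliminary fit, usually least squares. See [14,26] for randomized blocks and [11] for covariate adjustment. When a small cluster is replicated independently, one can also estimate its score function, as in [3]. Our estimator instead fits all effects by quantile regression, estimates no density, and needs no replication in the layout.

Theorem 1 treats a scalar randomized covariate and any nuisance design whose residual degrees of freedom are proportional to the sample size. The errors need a moment of order greater than one and an independent component with finite Fisher information. The theorem yields an asymptotically valid standard error that is, in every sample, no larger than that of least squares. Its corollaries cover fixed effects, general mixed models, and a penalized estimator with an explicit shrinkage parameter. Theorem 2 removes randomization and allows a vector of slopes in balanced short panels with iid errors. Throughout, covariates act as location shifts, so all the estimators being compared have the same target.

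The proofs rest on a property of the dual linear program. Its feasible set is almost preserved when Gaussian noise is mixed into a feasible point, whatever the design. This bounds the curvature of the objective from below without any expansion of the estimated effects.

## 2. Models and methods

Consider $N$ observations from

$$y=x\beta+Z\alpha+u. \tag{2.1}$$

The nonrandom matrix $Z$ may contain individual effects, crossed factors, individual trends or spline bases. The vector $\alpha$ is unrestricted and may be random. Effects whose distribution we wish to exploit are included in $u$. We write $\mathcal N$ for the standard normal law, $\Phi$ for its distribution function, and $\rho_\tau(t)=t(\tau-I(t<0))$.

### 2.1. Least squares by strata

Let $M_1,\dots,M_H$ be mutually orthogonal projections with $M_hZ=0$ and ranks $d_h$. Following Nelder [23], we call them strata. Feasible GLS minimizes $\sum_h\|M_h(y-xb)\|^2/\tilde\sigma_h^2$ and reports the standard error $\tilde s$, where

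$$\tilde\sigma_h^2=\min_b\frac{\|M_h(y-xb)\|^2}{d_h},\qquad \tilde s^{-2}=\sum_h\frac{\|M_hx\|^2}{\tilde\sigma_h^2}. \tag{2.2}$$

The fixed effects estimator has one stratum, the projection off the columns of $Z$. The balanced random effects estimator has two: $M_w$ takes deviations from individual means, and $M_b=I-M_w$.

### 2.2. Quantile regression with arbitrary fixed effects

Put

$$\tau_k=\frac{k}{q+1},\qquad J_k=(q+1)\int_{\tau_k}^{\tau_{k+1}}\Phi^{-1}(t)\,dt,\qquad w_k=J_k-J_{k-1}.$$

For an orthogonal projection $M$ of rank $d$, let $s_j=M_{jj}^{1/2}$ and define

$$R(y)=\min_{e:\,Me=My}\ \min_{c\in\mathbb R^q}\ \sum_{k=1}^q\sum_{j=1}^N w_k\,s_j\,\rho_{\tau_k}(e_j-s_jc_k). \tag{2.3}$$

When $M$ projects off $Z$, the first minimum is over the residual vectors $e=y-Z\alpha$. Our fixed effects estimator minimizes $R(y-xb)$. In a balanced panel the $s_j$ are equal, and it is the estimator (2.3) of [20] with slopes constrained to agree across quantiles.

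The dual variables are a form of regression rank scores [12]. Write $\nu\le_{cx}\nu'$ if every convex function has no larger an integral under $\nu$ than under $\nu'$. For laws with equal means it suffices to check the functions $(v-t)_+$. Let $\nu_q$ be uniform on $J_0,\dots,J_q$. Then $\nu_q\le_{cx}\mathcal N$, and $\nu_q\to\mathcal N$ with all moments.

For $V$ in the range of $M$, let $\mathcal L(V)$ put mass $p_j=s_j^2/d$ at $v_j=V_j/s_j$. Coordinates with $s_j=0$ vanish on this range and are ignored. Set

$$K=\{V\in\operatorname{range}M:\ \mathcal L(V)\le_{cx}\nu_q\}.$$

**Proposition.** *We have $R(y)=\max_{V\in K}V^\top y$. Every $V\in K$ satisfies $\|V\|^2\le d$ and $\|V\|_l^l\le C_ld$ for $l\ge2$. In particular, for $1<r\le 2$,*

$$0\le R(y)\le\sqrt d\,\|My\|,\qquad R(y)\le C_rN^{1-1/r}\|y\|_r. \tag{2.4}$$

**Proof.** Let $Q$ be the quantile function of the points $e_j/s_j$ with masses $p_j$. The minimum over $c$ in (2.3) is $d\int QJ$, where $J(t)=\sum_kw_k(\tau_k-I(t\le\tau_k))$ is the quantile function of $\nu_q$.

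By the rearrangement and majorization inequalities, $\sum_jp_jv_je_j/s_j\le\int QJ$ whenever the weighted law of $v$ is below $\nu_q$ in convex order. Equality holds when $v_j$ is the average of $J$ over the interval that observation $j$ occupies in the sorted sample. Thus the inner minimum is the support function of a compact convex set. By the minimax theorem, minimizing over $e\in y+\ker M$ intersects this set with the range of $M$.

Finally, $s_j\le1$ gives $\sum_j|V_j|^l\le d\sum_jp_j|v_j|^l\le d\int|v|^l\,d\mathcal N$. Hölder's inequality gives (2.4). □

The factors $s_j$ cannot be dropped. Suppose a fraction $\theta$ of the observations come in pairs and the other individuals are seen once. If all $s_j$ are replaced by one, convexity and symmetry allow the singleton residuals to be set to zero, where they use up the central scores. What remains is a signed rank objective for the paired differences, with limiting scores $\Phi^{-1}(1-\theta(1-t)/2)$. As $\theta\to0$ these become constant after normalization, and the Gaussian efficiency falls to $2/\pi$.

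### 2.3. Random effects and penalties

Let $R_h$ be the function (2.3) for $M_h$. Our analogue of feasible GLS is

$$\hat\beta\in\arg\min_b\sum_h\frac{R_h(y-xb)}{\hat\sigma_h},\qquad \hat\sigma_h=\min_b\frac{R_h(y-xb)}{d_h}. \tag{2.5}$$

Each minimization is a linear program. For scalar $\beta$, put $\hat s^{-2}=\sum_h\|M_hx\|^2/\hat\sigma_h^2$. By (2.4), $\hat\sigma_h\le\tilde\sigma_h$, so

$$\hat s\le\tilde s\quad\text{in every sample.} \tag{2.6}$$

A second construction follows the penalized least squares formulation emphasized in [20]. If the coordinates of $\alpha$ and $u$ are uncorrelated with variances $\sigma_\alpha^2$ and $\sigma_u^2$, GLS is the fixed effects least squares estimator for the augmented data

$$y^*=\begin{pmatrix}y/\sigma_u\\0\end{pmatrix},\qquad x^*=\begin{pmatrix}x/\sigma_u\\0\end{pmatrix},\qquad Z^*=\begin{pmatrix}Z/\sigma_u\\-I/\sigma_\alpha\end{pmatrix}. \tag{2.7}$$

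We may apply Section 2.2 to these data. In a panel of length $m$, with $\theta=\sigma_\alpha^2/\sigma_u^2$, the values of $s_j^2$ in the two groups of rows are $(1+(m-1)\theta)/(1+m\theta)$ and $m\theta/(1+m\theta)$. After rescaling, the objective is

$$\sum_kw_k\Big\{\sum_{i,j}\rho_{\tau_k}(y_{ij}-x_{ij}b-\alpha_i-c_k)+\lambda\sum_i\rho_{\tau_k}(\alpha_i-\lambda\theta c_k)\Big\},\qquad \lambda^2=\frac{m}{1+(m-1)\theta}. \tag{2.8}$$

The $\ell_1$ penalty has become a sum of check functions. The value $\lambda=\sigma_u/\sigma_\alpha$ used in Koenker's simulations is recovered when $\theta=1$, and also as $m\to\infty$.

## 3. Asymptotics for arbitrary layouts

Let $N\to\infty$ and $q\to\infty$ at any relative rate. Partition the observations into blocks of bounded size, which need have no relation to $Z$. Below, $c>0$ and $r\in(1,2]$ are fixed.

A1. The number of strata is bounded, and $d_h\ge cN$ for each $h$.

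A2. We have $u=\mu+B\varepsilon$, where $\mu$ is independent of $\varepsilon$ and $E\|\mu\|_r^r=O(N)$. The nonrandom matrix $B$ is block diagonal, with $\|B\|$ and $\|B^{-1}\|$ bounded. The $\varepsilon_j$ are independent. Their densities $f_j$ belong to a fixed finite set, and are absolutely continuous with finite $r$th moments and finite Fisher information.

A3. We have $x=Z\pi+\xi$, where $\xi$ is independent of $(\mu,\varepsilon)$ and has independent blocks, mean zero and bounded fourth moments. Its covariance $\Gamma$ satisfies $\Gamma M_h=g_hM_h$ for scalars $g_h\ge c$.

Condition A2 allows heteroscedasticity, and allows any dependence through $\mu$. Condition A3 is what we mean by a randomized covariate. It holds for every choice of strata under iid treatment assignment. Other covariances are treated in Corollary 2.

**Theorem 1.** *Under A1–A3, $N\hat s^2$ is bounded away from zero and infinity in probability. There are random variables $\varsigma_N\in(0,1]$ such that any solution of (2.5) satisfies*

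$$\sup_t\Big|P\big((\hat\beta-\beta)/\hat s\le t\big)-E\,\Phi(t/\varsigma_N)\Big|\to0.$$

*In particular, $\liminf P(|\hat\beta-\beta|\le t\hat s)\ge2\Phi(t)-1$ for every $t>0$.*

Thus $\hat\beta\pm1.96\,\hat s$ has asymptotic coverage at least 95 percent, and by (2.6) it is never longer than the least squares interval. Its length is of order $N^{-1/2}$ even when $r<2$ and the errors have infinite variance.

The proof uses two lemmas about a single projection $M$ of rank $d\ge cN$.

**Lemma 1.** *Let $y$ be nonrandom with $\|y\|_r^r=O(N)$, let $z\sim\mathcal N(0,I_N)$, and fix $\delta>0$. Then*

$$R(y+\delta z)/d\ \ge\ \big\{(R(y)/d)^2+\delta^2\big\}^{1/2}-o_p(1).$$

**Proof.** We first construct a nearly Gaussian vector with bounded coordinates in the range of $M$. A related device is used in discrepancy theory [25].

Let $P$ project on the vectors in that range that are orthogonal to $(s_j)$. Then $P_{jj}\le s_j^2$ and $\operatorname{rank}P\ge d-1$. For $A>0$, let $G$ have the law of $Pz$ conditional on $|(Pz)_j|\le As_j$ for all $j$. We use three standard inequalities.

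(i) Šidák's inequality [27] says that, under a centered Gaussian law, a symmetric slab is nonnegatively correlated with any finite intersection of symmetric slabs. Hence the conditioning event has probability at least $e^{-\epsilon_AN}$, where $\epsilon_A=-\log(2\Phi(A)-1)$. It also follows that $P(|G_j|\le ts_j)\ge2\Phi(t)-1$. Since $G_j$ is symmetric, the law of $G_j/s_j$ is below $\mathcal N$ in convex order.

(ii) Talagrand's inequality [29] bounds the squared quadratic Wasserstein distance to a standard Gaussian law by twice the relative entropy. We can therefore couple $G$ and $z$ so that $E\|G-Pz\|^2\le2\epsilon_AN$.

(iii) The Brascamp–Lieb inequality [4], for a standard Gaussian conditioned on a convex set, gives $\operatorname{Var}F(G)\le L^2$ for every $L$-Lipschitz function $F$.

Let $V\in K$ attain $R(y)$. Fix $a,b>0$ with $a^2+b^2<1$ and put $V^*=aV+bG$. We claim that $P(V^*\in K)\to1$. The law $\mathcal L(V^*)$ has mean zero, so we must show that

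$$\Pi^*(t):=\sum_jp_j(v_j^*-t)_+\ \le\ \Pi_q(t):=\int(v-t)_+\,d\nu_q\quad\text{for all }t. \tag{3.1}$$

Put $T=bA/(1-a)$. For $t\ge T$ we have $(v_j^*-t)_+\le a(v_j-t)_+$, and for $t\le-T$ we have $(t-v_j^*)_+\le a(t-v_j)_+$. Since $V\in K$ and all means are zero, (3.1) holds for $|t|\ge T$.

For $|t|\le T$, let $\zeta$ be standard normal. Applying convex order first to $G_j/s_j$ and then to $\mathcal L(V)$ gives

$$E\,\Pi^*(t)\le E\big(\sqrt{a^2+b^2}\,\zeta-t\big)_+.$$

On $[-T,T]$ the right side is below $E(\zeta-t)_+$ by a fixed positive margin, and $\Pi_q(t)\to E(\zeta-t)_+$ uniformly. As a function of $G$, $\Pi^*(t)$ is $d^{-1/2}$-Lipschitz, so its variance is at most $1/d$. It is also 1-Lipschitz in $t$. A finite grid now proves the claim.

On the event $V^*\in K$,

$$R(y+\delta z)\ge aR(y)+bG^\top y+a\delta V^\top z+b\delta G^\top z.$$

The variables $G^\top y$ and $V^\top z$ are centered, with variances at most $\|y\|^2=O(N^{2/r})$ and $d$. Both are $o_p(N)$. Moreover,

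$$G^\top z\ge\|Pz\|^2-\|G-Pz\|\,\|Pz\|.$$

The first term is $d+o_p(d)$, and the second has mean at most $(2\epsilon_ANd)^{1/2}$. Since $A$ is arbitrary, $R(y+\delta z)/d\ge aR(y)/d+b\delta-o_p(1)$. Pass to subsequences on which the bounded sequence $R(y)/d$ converges, and optimize over $a$ and $b$. □

Because Lemma 1 holds for every admissible sequence, it holds uniformly on sets $\|y\|_r^r\le CN$. It therefore applies to random $y$ independent of $z$ with $\|y\|_r^r=O_p(N)$. For the same reason we may condition on $\mu$, and we treat it as nonrandom until Theorem 1 is proved.

Let $\ell=-\nabla\log p(u)$, where $p$ is the density of $u$. Write $V(y)=\nabla R(y)\in K$, which exists for almost every $y$.

**Lemma 2.** *Under A2, the numbers $\sigma_N=ER(u)/d$ are bounded away from zero and infinity, $R(u)/d=\sigma_N+o_p(1)$, and*

$$V(u)^\top\ell/d\ \ge\ 1/\sigma_N-o_p(1).$$

For iid errors and $M=I$, this is the inequality through which Gastwirth and Wolff [10] proved the Chernoff–Savage theorem. We obtain it by differentiating Lemma 1, much as Stam [28] relates entropy power to Fisher information.

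**Proof.** The upper bound on $\sigma_N$ follows from (2.4). By the Proposition, $R$ is $O(N^{1/l})$-Lipschitz in each block, for every $l\ge 2$. The von Bahr–Esseen inequality [31] states that martingale differences satisfy $E|\sum D_i|^r\le2\sum E|D_i|^r$. Revealing the blocks one at a time and taking $l$ large gives

$$E|R(u)-ER(u)|^r\le CN^{1+r/l}=o(N^r). \tag{3.2}$$

Pass to a subsequence on which $\sigma_N\to\sigma$, and fix $\eta>0$. Approximate each $-f_j'/f_j$ in $L^2(f_j)$ by a smooth function with compact support. This yields a vector field $\chi$ that acts block by block, is bounded on each block together with its first two derivatives, and satisfies

$$E\|\chi(u)-\ell\|^2\le\eta^2d.$$

For small $t>0$, the map $T_t=\mathrm{id}-t\chi$ is a diffeomorphism. The score of $y_t=T_t(u)$, evaluated at $y_t$, is

$$\ell_t=(\nabla T_t)^{-\top}(\ell+\nabla\log\det\nabla T_t).$$

Hence $E\|\ell_t-\ell\|^2\le C_\eta^2t^2d$.

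Put $F(t)=ER(y_t+\sqrt{2t}\,z)$ and $V_t=V(y_t+\sqrt{2t}\,z)$, with $z$ an independent standard Gaussian vector. Then

$$F'(t)=E\,V_t^\top\big(z/\sqrt{2t}-\chi(u)\big)=E\,V_t^\top\big(\ell_t-\chi(u)\big).$$

For the second equality, integrate by parts in $z$ and in $y_t$. Both $EV_t^\top z/\sqrt{2t}$ and $EV_t^\top\ell_t$ equal the expected divergence, at $y_t$, of the smooth field $y\mapsto EV(y+\sqrt{2t}\,z)$. Since $\|V_t\|^2\le d$, we obtain

$$F(t)/d\le\sigma_N+\eta t+C_\eta t^2.$$

The bound (3.2) also holds for $y_t$. Let $\sigma(t)=\limsup ER(y_t)/d$. Lemma 1 and $R\ge0$ now give

$$\sigma(t)^2+2t\le(\sigma+\eta t+C_\eta t^2)^2.$$

For small $t$ this excludes $\sigma=0$. It then gives $\sigma(t)\le\sigma-t/\sigma+\eta t+O(t^2)$. By convexity,

$$\frac{V(u)^\top\chi(u)}d\ge\frac{R(u)-R(y_t)}{td}\ge\frac1\sigma-\eta-O(t)-o_p(1).$$

Finally, $E|V(u)^\top(\ell-\chi(u))|\le\eta d$. Let $t\to0$ and then $\eta\to0$. □

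**Proof of Theorem 1.** We may take $\beta=0$, so that $R_h(y-xb)=R_h(u-\xi b)$. Let $\sigma_h$ and $V_h$ be the quantities of Lemma 2 for stratum $h$, and put

$$I_N=\sum_h\frac{g_hd_h}{\sigma_h^2},\qquad W(u)=\sum_h\frac{V_h(u)}{\sigma_h},\qquad S(u,\xi)=\frac{\xi^\top W(u)}{\sqrt{I_N}}.$$

Note that $I_N$ is of exact order $N$.

*Part 1.* Condition on $u$. The variables $S$ and $S'=\xi^\top\ell/\sqrt{I_N}$ are sums over independent blocks. Their covariance matrix has entries

$$\omega_N=\frac1{I_N}\sum_h\frac{g_h\|V_h\|^2}{\sigma_h^2},\qquad \kappa_N=\frac1{I_N}\sum_h\frac{g_hV_h^\top\ell}{\sigma_h},\qquad \iota_N=\frac{\ell^\top\Gamma\ell}{I_N}.$$

The Proposition and Lemma 2 give

$$\omega_N\le1,\qquad\kappa_N\ge1-o_p(1). \tag{3.3}$$

Also $\iota_N=O_p(1)$ and $\kappa_N^2\le\omega_N\iota_N$. Pass to a subsequence on which the triple converges in law to $(\omega,\kappa,\iota)$, where $0<\omega\le1\le\kappa$.

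Both $\|W\|_\infty$ and $\|\ell\|_\infty$ are $o_p(\sqrt N)$. By Lyapunov's theorem, $(S,S')$ converges jointly with the triple to a pair that is conditionally centered Gaussian with these covariances.

*Part 2.* Fix $t$ and put $\delta=t/\sqrt{I_N}$. Replacing $u$ by $u-\delta\xi$ shifts the $\varepsilon_j$ by amounts whose squares have sum $O_p(1)$ and maximum $o_p(1)$. The likelihood expansion for location shifts with finite Fisher information [13, Ch. VI] gives

$$\log\frac{p(u+\delta\xi)}{p(u)}=-tS'-\tfrac12\delta^2\xi^\top(E\ell\ell^\top)\xi+o_p(1)=-tS'-\tfrac12t^2\iota_N+o_p(1).$$

The last step holds because $\xi^\top(E\ell\ell^\top)\xi$ and $\ell^\top\Gamma\ell$ have the same mean, and each obeys the law of large numbers over blocks.

The limiting likelihood ratio has mean one. Hence the law of $(u-\delta\xi,\xi)$ is contiguous to that of $(u,\xi)$. By Le Cam's third lemma [30, Theorem 6.6], limits under the former are obtained by tilting with this ratio. Thus $S(u-\delta\xi,\xi)$ converges to the mixture of the laws $\mathcal N(-t\kappa,\omega)$.

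*Part 3.* We invert the score as in [15]. Let $\hat\beta$ minimize $L(b)=\sum_h\lambda_hR_h(u-\xi b)$, for any positive weights $\lambda_h=1/\sigma_h+o_p(1)$. Almost surely $L$ is differentiable at $\delta$, and convexity gives

$$\{L'(\delta)>0\}\subset\{\hat\beta\le\delta\}\subset\{L'(\delta)\ge0\}.$$

By contiguity each $\xi^\top V_h(u-\delta\xi)$ is $O_p(\sqrt N)$, so $L'(\delta)/\sqrt{I_N}=-S(u-\delta\xi,\xi)+o_p(1)$. Therefore

$$P(\sqrt{I_N}\,\hat\beta\le t)\to E\,\Phi(t\kappa/\sqrt\omega).$$

The limit is a continuous distribution function, so the convergence is uniform in $t$. By (3.3) we may take $\varsigma_N=\min(1,\sqrt{\omega_N}/\kappa_N)$, with $\varsigma_N=1$ if $\kappa_N\le0$.

With one stratum the weight is irrelevant. The minimizer defining $\hat\sigma_h$ is therefore $O_p(N^{-1/2})$. Since $R_h$ is $\sqrt{d_h}$-Lipschitz, $\hat\sigma_h=\sigma_h+o_p(1)$, and the argument applies to (2.5). Finally, $\|M_h\xi\|^2$ has mean $g_hd_h$ and variance $O(N)$, so $I_N\hat s^2\to1$ in probability. The subsequence was arbitrary, and the theorem follows. □

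### 3.1. Comparison with least squares

We now compare $\hat s^2$ with the exact variance, given $x$, of the best linear unbiased estimator. We use a standard consequence of truncation and Chebyshev's inequality. If $e$ has independent standardized coordinates with uniformly integrable squares, and $Q\ge0$ has bounded norm and trace $O(N)$, then

$$e^\top Qe=\operatorname{tr}Q+o_p(N). \tag{3.4}$$

In Corollaries 1 and 2, $M$ is the projection off the columns of $Z$.

**Corollary 1 (fixed effects).** *Assume A1 and A3 for the single stratum $M$. Let the $u_j$ be iid with mean zero, variance $\sigma_u^2$, and a density $f$ of finite Fisher information. Then Theorem 1 applies, and*

$$\hat s^2\le(\vartheta+o_p(1))\,\sigma_u^2/\|Mx\|^2$$

*for some $\vartheta\le1$. If $f$ is not Gaussian, and either $f$ is symmetric or the $M_{jj}$ are equal, we may take $\vartheta<1$.*

**Proof.** Take $\sigma_u=1$ and $\vartheta=\limsup\sigma_N^2$. By (2.4) and (3.4), $\vartheta\le1$.

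Suppose $\sigma_N\to1$ along a subsequence. Then $\|V(u)-Mu\|^2=o_p(d)$ and $\|V(u)\|^2/d\to1$ in probability. Laws below $\mathcal N$ in convex order whose variances tend to one converge to $\mathcal N$. Consequently the $p_j$-mixture of the laws of $Y_j=(Mu)_j/s_j$ converges to $\mathcal N$.

The indices with $s_j^2\ge c/2$ carry at least half the mass. Each $Y_j$ is $s_ju_j$ plus an independent centered variable of variance at most one. It follows that $f$ has sub-Gaussian tails. Let $\varkappa_l$ be its cumulants. Those of $Y_j$ are

$$\varkappa_{jl}=\varkappa_l\sum_i(M_{ji}/s_j)^l,\qquad|\varkappa_{jl}|\le|\varkappa_l|\quad(l\ge2).$$

All moments of the mixture are thus bounded, and they converge to those of $\mathcal N$.

We show by induction that $\sum_jp_j|\varkappa_{jl}|\to0$ for $l\ge3$. Given this for smaller orders, the moment–cumulant formula gives $\sum_jp_j\varkappa_{jl}\to0$. For even $l$ the terms have one sign. For odd $l$ they vanish if $f$ is symmetric. If instead the $s_j$ are equal and $\varkappa_l\ne0$, the entrywise power $M^{\circ l}$ lies between $0$ and $I$ in the matrix order. Hence $\|M^{\circ l}\mathbf 1\|^2\le\mathbf 1^\top M^{\circ l}\mathbf 1=o(N)$, which completes the induction.

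For even $l$ we have $|\varkappa_{jl}|\ge|\varkappa_l|s_j^l$. All even cumulants beyond the second therefore vanish, and $u_1-u_2$ is Gaussian. By Cramér's decomposition theorem, so is $f$. □

**Corollary 2 (mixed models).** *Assume A2 with $r=2$, $E\varepsilon=0$ and $\mu=Z_1a$, where $Z_1$ is nonrandom and $a$ has independent standardized coordinates with bounded fourth moments. Assume A3, with the condition on $\Gamma M_h$ replaced by $\|\Gamma^{-1}\|=O(1)$. Let $\Sigma=\operatorname{Cov}u$ and suppose that $\operatorname{tr}\{\Gamma(M\Sigma M)^+\}\ge cN$.*

*For every $\eta>0$ there are strata, determined by $Z,\Sigma,\Gamma$ and $\eta$, such that Theorem 1 applies to the data multiplied by $\Gamma^{-1/2}$, and*

$$\hat s^2\le(1+\eta+o_p(1))\,v_{GLS},\qquad v_{GLS}^{-1}=x^\top(M\Sigma M)^+x.$$

**Proof.** The transformation is block diagonal, and it preserves A2 and $v_{GLS}$. We may thus take $\Gamma=I$. The nonzero eigenvalues $\theta_i$ of $M\Sigma M$ are at least some $\theta_0>0$, and $v_{GLS}^{-1}=\sum_i\theta_i^{-1}+o_p(N)$.

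Fix $\epsilon>0$. Group the eigenvectors according to the intervals $[\theta_0(1+\epsilon)^{h-1},\theta_0(1+\epsilon)^h)$ containing their eigenvalues. Keep as strata the groups with $h\le H$ and dimension at least $c'N$. The discarded part of $\sum_i\theta_i^{-1}$ is at most

$$N\{(1+\epsilon)^{-H}+Hc'\}/\theta_0.$$

This is below $\epsilon cN$ if $H$ is chosen large and then $c'$ small.

On a retained stratum, (2.4) and (3.4) give $\hat\sigma_h^2\le\theta_0(1+\epsilon)^h+o_p(1)$. Hence

$$\hat s^{-2}\ge\frac{1-\epsilon}{1+\epsilon}\sum_i\theta_i^{-1}-o_p(N).$$

Choose $\epsilon$ small. □

**Corollary 3 (the penalized estimator).** *Let $Z$ have $O(N)$ columns. Let $\alpha,u,\gamma,v$ be independent vectors, each with iid centered coordinates from a fixed law of finite positive variance. Suppose the laws for $\alpha$ and $u$ have finite Fisher information, and those for $\gamma$ and $v$ have finite fourth moments. If*

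$$x=Z\gamma+v,\qquad\sigma_\gamma^2/\sigma_v^2=\sigma_\alpha^2/\sigma_u^2,$$

*then Theorem 1 applies to the augmented data (2.7), and $\hat s^2\le(1+o_p(1))v_{GLS}$. In a balanced panel the estimator is the minimizer of (2.8).*

**Proof.** The augmented error is $u^*=(u/\sigma_u,\alpha/\sigma_\alpha)$, which has identity covariance. Also $x^*=Z^*\gamma+\xi$, where $\xi=(v/\sigma_u,\gamma/\sigma_\alpha)$ has scalar covariance. The projection $M^*$ off $Z^*$ has rank $N$, so A1–A3 hold. Finally, $v_{GLS}=\|M^*x^*\|^{-2}$, while $\hat\sigma^2\le\|M^*u^*\|^2/N=1+o_p(1)$. □

The variance condition says that covariate and error have the same intraclass correlation. This is the case in the location-shift simulations of [20].

## 4. Short panels with a fixed design

In the one-way layout, symmetry of the error distribution under permutations can replace randomization. Consider

$$y_{ij}=x_{ij}^\top\beta+\alpha_i+u_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m.$$

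The length $m\ge2$ and the dimension of $\beta$ are fixed, $N=nm$, and $n,q\to\infty$.

B1. The $u_{ij}$ are iid with mean zero, variance $\sigma_u^2$ and finite Fisher information.

B2. The $x_{ij}$ are nonrandom, bounded, and centered to sum to zero. Their matrix $X$ satisfies $X^\top M_wX/N\to S_w$ and $X^\top M_bX/N\to S_b$.

Centering loses nothing, since the $c_k$ absorb an intercept.

**Theorem 2.** *Assume B1 and B2.*

*(a) Let the $\alpha_i$ be arbitrary and $S_w>0$. Any minimizer of $R_w(y-Xb)$ satisfies*

$$\sqrt N(\hat\beta-\beta)\rightsquigarrow\mathcal N(0,v_0S_w^{-1}),\qquad v_0\le\sigma_u^2,$$

*with equality if and only if the errors are Gaussian.*

*(b) Let the $\alpha_i$ be iid with variance $\sigma_\alpha^2<\infty$, independent of the errors, and let $S_w+S_b>0$. For the estimator (2.5) with strata $M_w$ and $M_b$, $\sqrt N(\hat\beta-\beta)$ has a centered normal limit. Its covariance is at most that of GLS,*

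$$\Big(\frac{S_w}{\sigma_u^2}+\frac{S_b}{\sigma_u^2+m\sigma_\alpha^2}\Big)^{-1},$$

*in the matrix order.*

**Proof.** By the Proposition, $R_b(y)$ is the function (2.3) for $M=I_n$, evaluated at $(\sqrt m\,\bar y_i)$. After centering, the corresponding errors $\sqrt m(\alpha_i+\bar u_i)$ are iid with finite variance and Fisher information. We can therefore treat both strata by taking $M=I_n\otimes M_0$. Here $M_0$ is either the $m\times m$ centering matrix or, with blocks of length one, the scalar $1$. Let $d_0$ be its rank and $s^2$ its diagonal entry, and let $u_i$ denote the iid error blocks.

*Part 1: the limiting scores.* Consider all laws of pairs $(U,Y)$ in the range of $M_0$ such that $U$ is distributed as $M_0u_1$, and the average of the laws of the coordinates $Y_j/s$ is below $\mathcal N$ in convex order. This set $\mathcal P$ is convex, and it is compact for weak convergence together with second moments. Put

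$$\sigma=\max_{\mathcal P}EU^\top Y/d_0.$$

A maximizer is an optimal quadratic coupling of its marginals, and $U$ has a density on the range of $M_0$. Brenier's theorem [5] says that such a coupling has the form $Y=\psi(U)$. A mixture of two maximizers must also have this form, so $\psi$ is unique. Uniqueness makes $\psi$ equivariant under permutations, and hence centered. Write $\psi(u_i)$ for $\psi(M_0u_i)$.

Let $\psi'$ be a conditional expectation of $\psi$ on a finite partition, and fix $0<a<1$. Project the vector $(a\psi'(u_i))_i$ off the columns of $MX$ and $M\mathbf 1$, and call the result $V'$. The part removed has norm $O_p(1)$, since it is the projection of independent, bounded, centered blocks on a space of bounded dimension.

Thus $\mathcal L(V')$ is centered, has support of size $O_p(1)$, and converges to a law below $\mathcal N(0,a^2)$ in convex order. The inequality (3.1) for $V'$ then holds with a margin on compact sets, and holds trivially outside the convex hull of the support. So $P(V'\in K)\to1$. Since $X^\top V'=0$, on this event

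$$\min_bR(u-Xb)\ge V'^\top u=an\,EU^\top\psi'(U)+o_p(n).$$

Refining the partition and letting $a\to1$ gives $R(u)/d\ge\hat\sigma\ge\sigma-o_p(1)$.

Pass to a subsequence on which this bound holds almost surely. The empirical laws of $(M_0u_i,V_i(u))$ are relatively compact in the topology above, by the strong law and the bound on $\|V\|_4$. Every limit belongs to $\mathcal P$ and attains the maximum, so it is the law of $(U,\psi(U))$. Approximating $\psi$ by bounded continuous functions, we conclude that, in probability,

$$\hat\sigma\to\sigma,\qquad R(u)/d\to\sigma,\qquad\frac1n\sum_i\|V_i(u)-\psi(u_i)\|^2\to0. \tag{4.1}$$

Let $\ell_1$ be the score of the block $u_1$. By symmetry, $E\psi\psi^\top=\omega M_0$ and $E\psi\ell_1^\top=\kappa M_0$ for scalars $\omega$ and $\kappa$. The definition of $\mathcal P$, Lemma 2 and (4.1) give

$$\omega\le1,\qquad\kappa\ge1/\sigma,\qquad\sigma^2\le\operatorname{Var}u_{11}. \tag{4.2}$$

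*Part 2: linearity.* Let $S=\lim X^\top MX/N$. We show that, for fixed $t$,

$$N^{-1/2}X^\top V(u-Xt/\sqrt N)=N^{-1/2}\sum_iX_i^\top\psi(u_i)-\kappa St+o_p(1). \tag{4.3}$$

Choose $\tilde\psi$ within $\eta$ of $\psi$ in $L^2$. We can take it centered, equivariant, valued in the range of $M_0$, and bounded together with its first two derivatives. For $\tilde\psi$, Taylor's theorem and the law of large numbers give a linear expansion with slope $\tilde\kappa S$, where $E\nabla\tilde\psi=E\tilde\psi\ell_1^\top=\tilde\kappa M_0$ and $\tilde\kappa=\kappa+O(\eta)$. Its leading term differs from that of (4.3) by $O(\eta)$ in $L^2$.

Put $\Delta(u)=V(u)-(\tilde\psi(u_i))_i$. Its law is invariant under permutations of the individuals and separate permutations within each individual. Hence $E\Delta\Delta^\top$ is a multiple of $M$ in the within case, and a combination of $I$ and $\mathbf 1\mathbf 1^\top$ in the between case. As $X$ is centered and $\|\Delta\|^2/n$ is bounded, (4.1) gives

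$$\limsup E\|X^\top\Delta(u)\|^2/N\le C\eta^2.$$

The law of $u-Xt/\sqrt N$ is contiguous to that of $u$. So $N^{-1/2}X^\top\Delta(u-Xt/\sqrt N)$ also tends to zero in probability when $n\to\infty$ and then $\eta\to0$. This proves (4.3).

*Part 3: the comparison.* The within and between scores are uncorrelated, because symmetry gives $E(\psi_w(u_i)\mid\bar u_i,\alpha_i)=0$. Summing over the strata in use, put

$$D_1=\sum_h\frac{\kappa_hS_h}{\sigma_h},\qquad D=\sum_h\frac{S_h}{\sigma_h^2},\qquad D_0=\sum_h\frac{\omega_hS_h}{\sigma_h^2}.$$

Derivatives of a convex function are monotone along segments, so (4.3) can be integrated. The objective at $\beta+t/\sqrt N$, less its value at $\beta$, is

$$-t^\top T_N+\tfrac12t^\top D_1t+o_p(1),$$

where $T_N\rightsquigarrow\mathcal N(0,D_0)$ by Lindeberg's theorem. By the convexity lemma [24], its minimizer is $D_1^{-1}T_N+o_p(1)$. From (4.2) we have $D_0\le D\le D_1$, and therefore

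$$D_1^{-1}D_0D_1^{-1}\le D_1^{-1}\le D^{-1}.$$

Since $\sigma_w^2\le\sigma_u^2$ and $\sigma_b^2\le\sigma_u^2+m\sigma_\alpha^2$, both bounds follow.

In (a), $v_0=\omega_w/\kappa_w^2\le\sigma_w^2$. For non-Gaussian errors, the proof of Corollary 1 gives $\sigma_w<\sigma_u$. For Gaussian errors $\ell_1=u_1/\sigma_u^2$, so the Cauchy–Schwarz inequality gives $\kappa_w^2\le\omega_w/\sigma_u^2$, and $v_0=\sigma_u^2$. □

## 5. Extensions

Several questions remain open. Theorem 1 concerns one coefficient and gives a scale mixture of normal laws. We do not know whether the mixture is always degenerate, or whether the result holds jointly for several coefficients in every layout. For the penalized objective (2.8), we have proved dominance only when covariate and error share their intraclass correlation, whereas the stratified estimator of Theorem 2 has no such restriction.

Apart from (2.6), the comparisons are asymptotic. We have not studied how many quantiles are needed in samples of moderate size. Finally, when slopes vary with the quantile, short panels introduce a bias [1,7] that the present results do not address.
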